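# Spare Columns Remove the Spurious Minima of Bilinear Rank Regularization under Tracking Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave penalties on singular values can be rewritten as smooth functions of a matrix factorization. The resulting objectives work well in structure from motion, even from random starting points. The available optimality guarantees do not explain this. They need a restricted isometry or random sampling, whereas the entries missing from a matrix of point tracks are highly structured.

In this paper we prove global guarantees for such data, using the logarithmic penalty. If a lost track is never resumed, then for every identifiable matrix of rank $r$ and all sufficiently small noise, every second order critical point with at least $2r+1$ columns is a global minimizer. If the tracks of each length have rank $r$, then $r+1$ columns suffice, while $r$ columns do not. The minimizer has rank exactly $r$, and its bias is quadratic in the regularization threshold. For arbitrary missing data patterns we give a sharp condition on the complete tracks under which the regularized problem has a single stationary point.

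## 1. Introduction

Many reconstruction problems ask for a low rank matrix of which only some entries have been measured. In affine structure from motion each column, called a *track*, lists the image coordinates of one point through a sequence. Given measurements $M\in\mathbb R^{m\times n}$ and a binary mask $W$ marking the known entries, a standard approach is to minimize

$$
\mathcal N(X)=\sum_i f(\sigma_i(X))+\|W\odot(X-M)\|_F^2, \tag{1}
$$

where $f$ is concave and non-decreasing with $f(0)=0$. Valtonen Örnhag, Olsson and Heyden [1] replace (1) by the differentiable objective

$$
\mathcal D(B,C)=\sum_{i=1}^k f\Big(\frac{\|B_i\|^2+\|C_i\|^2}{2}\Big)+\|W\odot(BC^T-M)\|_F^2, \tag{2}
$$

where $B_i$ and $C_i$ are the $k$ columns of the factors. They prove that $\mathcal D(B,C)\ge\mathcal N(BC^T)$. Equality holds when $(B,C)$ is in *SVD form*, meaning $B=U\sqrt\Sigma$ and $C=V\sqrt\Sigma$ for an SVD $U\Sigma V^T$, up to zero columns.

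Their experiments start from random factors with more columns than the sought rank. The results are good also under *tracking failure*, where a lost track is never resumed. Their optimality theorem, however, assumes the restricted isometry property (RIP), and it only applies to local minimizers that happen to leave more than half of the columns unused. As they point out, assumptions like RIP generally fail in structure from motion. Indeed, a mask with a single zero annihilates a matrix of rank one.

We ask whether (2) can be free of spurious minima on such data. We show that it can, with the penalty

$$
f(x)=2\varepsilon^2\log(1+x/\varepsilon). \tag{3}
$$

This is one of the penalties listed in [1]. At the origin it agrees to second order with the penalty $f_\mu(x)=\mu-\max(\sqrt\mu-x,0)^2$ preferred there, when $\sqrt\mu=\varepsilon$. Our contributions are the following.

- Under tracking failure, all second order critical points of a slightly overparameterized (2) are global minimizers. The data may be noisy, and nothing is assumed about the rank of the critical point (Theorem 2).
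- For an arbitrary mask, (1) has exactly one stationary point if the complete tracks carry enough of the signal. In rank one, more than a ninth of the energy is enough (Theorem 1).
- Examples show that the spare column is needed, that the threshold in Theorem 1 is sharp, and that the results fail for both the nuclear norm and $f_\mu$ (Section 4).

### 1.1 Related Work

The absence of spurious local minima in factorized problems is known under RIP [2] and, for incoherent matrices, under uniform sampling [3]. McRae and Zhang [4] give sharp RIP thresholds for the factorized nuclear norm. McRae [5] weakens RIP but keeps a lower isometry bound on $X-M_0$, where $M_0$ is the ground truth, for all $X$ of rank at most $k$. When $k>\operatorname{rank}M_0$, no mask with a missing entry satisfies that bound. The analysis of unbiased penalties in [6] also rests on isometry constants.

For deterministic masks, Liu et al. [7] give conditions under which exact factorizations are critical points or local minimizers. Yalcin et al. [8] show that easily solvable patterns can produce exponentially many spurious minima. The logarithmic penalty goes back to the log-det heuristic [9], and variants of it perform very well in practice [10, 11].

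Tracking failure patterns are known as triangular patterns in matrix completion theory [12] and as staggered adoption in panel data [13]. They can be completed by direct linear algebra, and Yan and Wainwright [14] give a spectral estimator with sharp entrywise guarantees when the rank is supplied. Our subject is instead the landscape of the general purpose objective (2), which is told neither the rank nor the ordering of the tracks.

Several of our tools are classical. The use of a zero column to certify stationarity is taken from [15, 16]. Orthogonality of columns with different norms at critical points is shown for Schatten quasi-norms in [17]. The algebra of triangular patterns is standard [12], and our determinant and resolvent estimates are finite dimensional versions of familiar arguments for Volterra operators. The main new ingredient is Lemma 7, which carries second order information along the sequence and shows that the spare columns cannot all remain in use.

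## 2. Non-Convex Penalties and Complete Tracks

Throughout, $f$ is given by (3), and $\|\cdot\|$ is the Euclidean or spectral norm. The ground truth has rank $r\ge1$ and thin SVD $M_0=U_0\Sigma_0V_0^T$. We write $\sigma_*=\sigma_r(M_0)$. The measurements are

$$
M=W\odot M_0+N,
$$

where the noise $N$ is an arbitrary matrix supported on the known entries.

Let $\Omega_j$ be the set of known rows of track $j$, and let $\mathcal C$ be the set of complete tracks. We write $V[I]$ for the rows of $V$ indexed by $I$, and put

$$
\theta_i=\sigma_i(V_0[\mathcal C])\quad(i=1,\dots,r),\qquad
\theta=\min\Big\{\theta_r,\ \min_j\sigma_r(U_0[\Omega_j])\Big\}.
$$

We assume that $\theta>0$. The complete tracks then determine the column space of $M_0$, and the known entries of each track determine its coefficients.

For a matrix with thin SVD $X=U\Sigma V^T$, let $G=W\odot(M-X)$ be its residual. We call $X$ a *stationary point* of $\mathcal N$ if

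$$
G=\varepsilon^2U(\Sigma+\varepsilon I)^{-1}V^T+Z,\qquad U^TZ=0,\quad ZV=0, \tag{4}
$$

with $\|Z\|\le\varepsilon$. This is the usual subgradient condition. A *second order critical point* of $\mathcal D$ is a point with zero gradient and positive semidefinite Hessian. Every local minimizer of $\mathcal D$ is such a point.

Our first result makes no assumption on how the missing entries are arranged.

**Theorem 1.** *Let $W$ be any mask with $\theta>0$. Suppose that*

$$
\eta:=r+2-\sum_{i=1}^r\frac1{\theta_i}>0 \tag{5}
$$

*and that $\varepsilon>0$ satisfies*

$$
\frac{4\sqrt{r+1}}{\eta\theta}\|N\|_F\le\varepsilon\le\frac{\eta\theta^5}{2000\,r^{3/2}}\,\sigma_*.
$$

*Then $\mathcal N$ has exactly one stationary point $\hat X$. It is the global minimizer, it has rank $r$, and*

$$
\|\hat X-M_0\|_F\le\frac{340\sqrt r}{\theta^4}\Big(\|N\|+\frac{\varepsilon^2}{\theta\sigma_*}\Big). \tag{6}
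$$

*Every second order critical point of $\mathcal D$ with $\operatorname{rank}(BC^T)<k$ is a global minimizer and has $BC^T=\hat X$.*

The proof is in Appendix A. For $r=1$, condition (5) says that the complete tracks carry more than $1/9$ of $\|M_0\|_F^2$. If they form a representative fraction $\alpha$ of the tracks, so that all $\theta_i=\sqrt\alpha$, it reads $\alpha>(r/(r+2))^2$. The last term of (6) bounds the shrinking bias. It is quadratic in $\varepsilon$, whereas soft thresholding at the level $\varepsilon$ moves every retained singular value by $\varepsilon$.

## 3. Overparameterization and Tracking Failure

Theorem 1 needs many complete tracks. Like the guarantees in [1, 15, 16], it also says nothing about critical points that use all $k$ columns. For tracking failure we can remove both restrictions.

We call $W$ a *tracking pattern* if every $\Omega_j$ has the form $\{1,\dots,t\}$. Tracks of equal length form a *group*. We sort the columns so that the groups $1,\dots,L$ have lengths $t_1<\dots<t_L$.

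For these patterns, $\theta>0$ holds exactly when $M_0$ is *identifiable*, that is, when it is the only completion of $W\odot M_0$ of rank at most $r$. Sufficiency was noted above. For necessity, let $x\neq0$. If $U_0[\Omega_j]x=0$, we can add $U_0x$ to track $j$. If $V_0[\mathcal C]x=0$, we can add $(V_0x)^T$ to the last row. Neither change affects a known entry or increases the rank.

Let $\omega\in(0,1]$ be the smallest non-zero singular value among the matrices $V_0[I]$, where $I$ ranges over unions of consecutive groups. The following is our main result.

**Theorem 2.** *Let $W$ be a tracking pattern and let $M_0$ be identifiable. Assume one of the following:*

- *(a) $k\ge r+1$, and the columns of $M_0$ in each group have rank $r$;*
- *(b) $k\ge 2r+1$;*
- *(c) $k\ge\kappa_0\,r\log(2+\|M_0\|/\varepsilon)$, where $\kappa_0$ is an absolute constant.*

*There is a constant $c>0$, depending only on $(r,\theta,L,\omega)$ in cases (a) and (b) and only on $(r,\theta)$ in case (c), with the following property. If*

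$$
\|N\|\log_2(2L)\le c\,\varepsilon\qquad\text{and}\qquad 0<\varepsilon\le c\,\sigma_*, \tag{7}
$$

*then every second order critical point of $\mathcal D$ is a global minimizer. All of them give the same product $BC^T=\hat X$. This matrix is the only stationary point of $\mathcal N$, has rank $r$, and satisfies (6).*

The constants do not otherwise depend on $m$, $n$ or the condition number of $M_0$. The noise enters only through its spectral norm. For independent Gaussian noise of variance $\varsigma^2$, the first term of (6) is therefore of order $\varsigma\sqrt{r(m+n)}$ for fixed $\theta$, as it would be with no missing data. For Gaussian factors, as in the synthetic experiment of [1], the rank assumption in (a) holds almost surely when every group has at least $r$ tracks.

The difficulty is that the missing entries of a critical point can be arbitrarily large. All $k$ singular values may then be large, and no column is visibly free. We construct a combination of the columns that is free on the early frames, and use it to bound the residual of the short tracks. That bound produces a combination that is free on more frames. The process continues to the end of the sequence.

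**Corollary 1.** *Under the assumptions of Theorem 2, the gradient flow of $\mathcal D$ converges to a global minimizer from almost every initial point.*

*Proof.* The function $\mathcal D$ is coercive and real analytic, so every trajectory converges to a critical point by Łojasiewicz's theorem. At a critical point that is not a global minimizer, the Hessian has a negative eigenvalue by Theorem 2. Such a point is an unstable fixed point of the time-one map of the flow. For a $C^1$ map with everywhere invertible derivative, the initial points that converge to unstable fixed points form a null set [18]. ∎

## 4. Examples

All examples have $N=0$.

### 4.1 The Spare Column Is Needed

Let $k=r$ and

$$
M_0=\begin{bmatrix}2I_r&I_r\\4I_r&2I_r\end{bmatrix},
$$

with the lower left block missing. This is an identifiable tracking problem, and both groups have rank $r$. The blocks of $X=BC^T$ satisfy $\det X_{11}\det X_{22}=\det X_{12}\det X_{21}$.

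By coercivity, $\mathcal D$ attains its minimum on the closed set $\det X_{21}\le0$. If $\det X_{21}=0$, then $X_{11}$ or $X_{22}$ is singular, so the data term is at least $4$. On the other hand, the rank $r$ matrix with

$$
X_{11}=X_{22}=2I,\quad X_{12}=\operatorname{diag}(-\tfrac12,1,\dots,1),\quad X_{21}=\operatorname{diag}(-8,4,\dots,4)
$$

has data term $9/4$, and its penalty tends to zero with $\varepsilon$. For all small $\varepsilon$ the constrained minimizer therefore has $\det X_{21}<0$, and it is a local minimizer of $\mathcal D$. One of its known blocks has non-positive determinant, so its value is at least $1$. The global minimum tends to $0$. Thus $r+1$ cannot be replaced by $r$ in Theorem 2(a).

### 4.2 Other Penalties

Take the same example with $r=1$. Then $\|M_0\|=\|M_0\|_*=5$, while the completion with missing entry $1$ has nuclear norm $4$. With $f(x)=\lambda x$, every minimizer of (1) thus has $\|X\|_*\le4$. Hence $\|X-M_0\|\ge1$ for every $\lambda>0$.

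Now let $f=f_\mu$, let $k>r$, and let $M_0$ be identifiable. Changing one missing entry gives a completion $X$ of rank $r+1$. If $\sqrt\mu<\sigma_{r+1}(X)$, then near its SVD form $r+1$ terms of (2) are constant and the others are non-negative. This is a local minimizer with value $(r+1)\mu$, while $M_0$ gives at most $r\mu$.

### 4.3 Tracks That Start Late

Let $0<\delta<1/2$ and consider the completions

$$
X(x,y)=\begin{bmatrix}1&\delta&x\\y&\delta&1\end{bmatrix}\oplus I_{r-1},\qquad M_0=X(1,1),
$$

where only $x$ and $y$ are missing. Here $\theta>0$, and $\sum_i1/\theta_i=r-1+\sqrt{1+2/\delta^2}$ decreases to $r+2$ as $\delta\uparrow1/2$. We have

$$
\det(XX^T)=(1-xy)^2+\delta^2(1-x)^2+\delta^2(1-y)^2.
$$

Let $\xi\in(-1,-\frac12)$ solve $\xi^2+\xi+\delta^2=0$. The gradient vanishes at $(\xi,\xi)$. The Hessian there has eigenvalues $2(2\xi+1)(\xi-1)$ and $2(1-2\xi)(1+\xi)$, both positive. So $X(\xi,\xi)$ is a strict local minimizer of $\sum_i\log\sigma_i$ among the completions. Moreover,

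$$
\frac{\mathcal N(X)}{2\varepsilon^2}+(r+1)\log\varepsilon=\sum_{i=1}^{r+1}\log(\varepsilon+\sigma_i(X))+\frac{\|W\odot(X-M)\|_F^2}{2\varepsilon^2}.
$$

As $\varepsilon\to0$, the minimizers of the right hand side over a small closed ball around $X(\xi,\xi)$ converge to its center. They are therefore eventually local minimizers of $\mathcal N$. Their values stay bounded, while the value at $M_0$ tends to $-\infty$. Their SVD forms are spurious local minimizers of $\mathcal D$ for every $k>r$.

Hence the constant $r+2$ in (5) is optimal for every $r$, and Theorem 2 does not extend to all tracks that start late.

## 5. Conclusions

With the logarithmic penalty and a few spare columns, the bilinear objective of [1] has no spurious second order critical points under tracking failure. Identifiability and small noise take the place of isometry and sampling assumptions. For general masks, a sharp condition on the complete tracks gives a unique stationary point.

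The constants in Theorem 2 are conservative. The proof gives a value of $c$ that is exponentially small in $r/\theta^2$, and in cases (a) and (b) doubly exponentially small in $L$. We have not analyzed the particular VarPro iteration of [1], nor masks without complete tracks. We also do not know whether one spare column suffices without the rank assumption in (a).

## A. Proofs

### A.1 Preliminaries

Dividing $M_0$, $N$ and $X$ by $\varepsilon$, and the factors by $\sqrt\varepsilon$, we may assume that $\varepsilon=1$. For any $X$ we have

$$
X+G=M_0+N+E, \tag{8}
$$

where $E$ equals $X-M_0$ on the missing entries and is zero elsewhere.

We call $X$ *critical* if (4) holds with no bound on $Z$. For such $X$, put $w_i=1/(1+\sigma_i(X))$ and

$$
\begin{aligned}
H&=G^TX=V\operatorname{diag}(1-w_i)V^T,\\
K&=G^T(X+G)=V\operatorname{diag}(1-w_i+w_i^2)V^T+Z^TZ.
\end{aligned} \tag{9}
$$

Thus $0\preceq H\preceq I$ and $H\preceq K$. Each non-zero singular value of $X$ gives an eigenvalue of $K$ in $[\frac34,1]$. If $v$ is a unit vector in the span of right singular vectors with singular values at least $s>0$, then

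$$
\|Gv\|,\ \|Hv-v\|,\ \|Kv-v\|\le1/s. \tag{10}
$$

Let $\tilde V_0$ equal $V_0[\mathcal C](V_0[\mathcal C]^TV_0[\mathcal C])^{-1}$ on the rows $\mathcal C$ and zero elsewhere, and let $\Pi=\tilde V_0V_0^T$. Then

$$
V_0^T\tilde V_0=I,\qquad M_0\Pi=M_0,\qquad E\Pi=0,\qquad\|\Pi\|=\|\tilde V_0\|\le1/\theta. \tag{11}
$$

We write $X_r=U_r\Sigma_rV_r^T$ for the SVD of $X$ truncated to $r$ terms. For matrices with $r$ orthonormal columns, let $\operatorname{dist}(U,U')=\|UU^T-U'U'^T\|=\|(I-UU^T)U'\|$.

The next four lemmas are proved in Section A.4.

**Lemma 1.** *Let $(B,C)$ be a second order critical point of $\mathcal D$ and let $X=BC^T$. Then $(B,C)$ is in SVD form, $X$ is critical, and*

$$
\|G\|\le1+2\sigma_k(X). \tag{12}
$$

*In particular, $X$ is stationary if $\operatorname{rank}X<k$. If $\sigma_k(X)\ge1$, then for every unit vector $v$ in the row space of $X$, every unit vector $d\in\mathbb R^n$ and every $z\in\mathbb R^n$,*

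$$
\langle v,z\rangle\|Gd\|\le2\|z\|+3\|W\odot(Xzd^T)\|_F. \tag{13}
$$

**Lemma 2.** *If $\operatorname{dist}(U,U_0)\le\theta/2$ and $\operatorname{dist}(V,V_0)\le\theta/2$, then every matrix $\Delta=UA+A'V^T$ satisfies $\|\Delta\|_F\le12\,\theta^{-2}\|W\odot\Delta\|_F$.*

**Lemma 3.** *If $\sigma_{r+1}(X)+\|G\|+\|N\|\le\beta\le\theta^2\sigma_*/2$, then $\sigma_r(X)\ge\theta\sigma_*/2$ and $\operatorname{dist}(U_r,U_0)\le\beta/(\theta\sigma_*)\le\theta/2$. For a tracking pattern the same bound holds for $\operatorname{dist}(V_r,V_0)$.*

We call a stationary point *regular* if it has rank $r$, if $\sigma_r(X)\ge\theta\sigma_*/2$, and if both $\operatorname{dist}(U,U_0)$ and $\operatorname{dist}(V,V_0)$ are at most $\theta/2$.

**Lemma 4.** *If $\sigma_*\ge1000\,\theta^{-5}$, there is at most one regular stationary point, and it satisfies (6).*

These lemmas reduce both theorems to proving regularity. The function $\mathcal N$ is coercive, so it has a global minimizer $\hat X$. Its SVD form, padded with a zero column, minimizes the corresponding $\mathcal D$, so $\hat X$ is stationary by Lemma 1. If all stationary points are regular, then $\hat X$ is the only one by Lemma 4. Any second order critical point whose product is stationary then has $BC^T=\hat X$. Being in SVD form, it satisfies $\mathcal D(B,C)=\mathcal N(\hat X)=\min\mathcal D$.

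### A.2 Proof of Theorem 1

Note that $\eta\le2$, so Lemma 4 applies. Let $X$ be stationary. Then $0\preceq K\preceq I$ by (9). Let $S$ be the sum of all eigenvalues of $K$ except the $r$ largest. Since $\langle G,E\rangle=0$, equations (8) and (11) give

$$
\operatorname{tr}K(I-\Pi)=\langle G,N(I-\Pi)\rangle. \tag{14}
$$

The matrix $\tilde V_0-V_0$ is orthogonal to $V_0$ and has singular values $\tau_i=(\theta_i^{-2}-1)^{1/2}$. In a suitable orthonormal basis, $I-\Pi$ is therefore a direct sum of an identity matrix and blocks $\left[\begin{smallmatrix}0&0\\-\tau_i&1\end{smallmatrix}\right]$. Such a block reduces to a single zero if $\tau_i=0$. Hence $\|I-\Pi\|\le1/\theta$. The symmetric part of $I-\Pi$ has the $r$ non-positive eigenvalues $(1-1/\theta_i)/2$, whose sum is $\eta/2-1$. All its other eigenvalues are at least $1$.

We bound the left hand side of (14) from below by pairing the eigenvalues of $K$ and of this symmetric part in opposite order. On the right we use $\|G\|_F^2\le\operatorname{tr}K\le r+S$ and the assumption on $N$. This gives

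$$
S-1+\frac\eta2\le\operatorname{tr}K(I-\Pi)\le\frac\eta4\sqrt{\frac{r+S}{r+1}}.
$$

If $S\ge1$, the right hand side is at most $\eta S/4$, which forces $S<1$. So $S<1$, and consequently

$$
S\le1-\eta/4,\qquad\operatorname{tr}K(I-\Pi)\le1/2. \tag{15}
$$

Each non-zero singular value gives an eigenvalue of at least $3/4$, so $\operatorname{rank}X\le r+1$. Since $H\preceq K$, we also have $\sigma_{r+1}/(1+\sigma_{r+1})\le S$, and thus $\sigma_{r+1}(X)\le4/\eta$. It follows that

$$
\|W\odot(X_r-M_0)\|_F\le\sigma_{r+1}(X)+\|G\|_F+\|N\|_F\le\beta:=9\sqrt r/\eta.
$$

By assumption $\sigma_*\ge2000\,r^{3/2}/(\eta\theta^5)$. Lemma 3 therefore gives $\operatorname{dist}(U_r,U_0)\le\theta/2$ and $\sigma_r(X)\ge\theta\sigma_*/2\ge500r/\theta$. Lemma 2, applied to $U_r$ and $V_0$, then gives $\|X_r-M_0\|_F\le12\beta/\theta^2$. Hence

$$
\operatorname{dist}(V_r,V_0)\le\frac{\|M_0(I-V_rV_r^T)\|}{\sigma_*}\le\frac{12\beta}{\theta^2\sigma_*}\le\frac{0.054\,\theta}{r}.
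$$

It remains to exclude rank $r+1$. By (10) and $\|I-K\|\le1$,

$$
\|(I-K)V_0\|\le1/\sigma_r(X)+\operatorname{dist}(V_r,V_0)\le0.06\,\theta/r.
$$

So $\operatorname{tr}K\Pi=\operatorname{tr}V_0^TK\tilde V_0\le r+0.06$, and (15) gives $\operatorname{tr}K\le r+0.56$. If $X$ had rank $r+1$, then (9) would give $\operatorname{tr}K\ge r-0.002+0.75$. Thus $X$ has rank $r$ and is regular. ∎

### A.3 Proof of Theorem 2

Let $W$ be a tracking pattern. With $\varepsilon=1$, condition (7) reads $\|N\|\log_2(2L)\le c$ and $\sigma_*\ge1/c$. We take $c\le\theta^5/1000$, so that Lemma 4 applies.

Subscripts on $G$, $N$ and $E$ select the columns in a group or a set of groups. For a vector $v$, the notation $v_J$ means that the entries outside $J$ are set to zero. The columns of $G_a$ are supported on the first $t_a$ rows, and those of $E_b$ vanish on the first $t_b$ rows. With $P=G^TM_0$, which has rank at most $r$, we therefore have

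$$
K=P+G^TN+G^TE,\qquad G_a^TE_b=0\quad\text{for }a\le b. \tag{16}
$$

**Lemma 5.** *Let $X$ be critical, let $J$ consist of the first $q$ groups, and suppose that $\|G_J\|\le\rho$. Let $T$ be the strictly lower triangular part of $P_{JJ}^T-P_{JJ}$. Then*

$$
K_{JJ}=P_{JJ}+T+F,
$$

*where $F$ is symmetric and $\|F\|\le4\sqrt r\rho c$.*

*Proof.* The matrix $P_{JJ}+T$ is symmetric and has the same upper triangle as $P_{JJ}$. By (16), $F$ is the symmetric matrix with the same upper triangle as $Y=G_J^TN_J$.

Bisect the list of groups recursively. This splits the off-diagonal blocks of $F$ into at most $\lceil\log_2L\rceil$ levels. Each level is a direct sum of matrices $\left[\begin{smallmatrix}0&Y'\\Y'^T&0\end{smallmatrix}\right]$, with $Y'$ a submatrix of $Y$, so it has norm at most $\|Y\|$.

On a diagonal block, $K_{aa}=P_{aa}+Y_{aa}$ is symmetric. Hence $P_{aa}^T-P_{aa}=Y_{aa}-Y_{aa}^T$, and this skew matrix has rank at most $2r$ and norm at most $2\|Y\|$. Thus $\|T_{aa}\|_F\le2\sqrt r\|Y\|$, while $F_{aa}=Y_{aa}-T_{aa}$. In total,

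$$
\|F\|\le(\lceil\log_2L\rceil+1+2\sqrt r)\rho\|N\|\le4\sqrt r\rho c.\qquad∎
$$

We first treat critical points whose residual is bounded.

**Lemma 6.** *Let $\rho\ge1$. If $c$ is small enough in terms of $r$, $\theta$ and $\rho$, then every critical $X$ with $\|G\|\le\rho$ is a regular stationary point.*

*Proof.* Apply Lemma 5 with $q=L$. By (8) and (11) we have $P=(K-G^TN)\Pi$. Hence $\|P\|\le3\rho^2/\theta$ and $\|T\|_F\le2\sqrt r\|P\|$.

Let $\lambda\ge3/4$ and $(\lambda I-T)v=e$. Let $T^j$ be row $j$ of $T$. Since $T$ is strictly lower triangular, the individual entries of $v$ satisfy

$$
v_j^2\le4e_j^2+4\|T^j\|^2\sum_{i<j}v_i^2.
$$

Induction on $j$ gives $\|v\|^2\le4\exp(4\|T\|_F^2)\|e\|^2$. Thus there is $\kappa=\kappa(r,\theta,\rho)$ with

$$
\|v\|\le\kappa\|(\lambda I-T)v\|\qquad\text{for all }v\text{ and all }\lambda\ge3/4. \tag{17}
$$

Suppose that $\operatorname{rank}X>r$. Choose a unit vector $v$ in the span of the first $r+1$ right singular vectors with $V_0^Tv=0$. Then $Pv=0$, so $(I-T)v=v-Kv+Fv$. By (10) and (17),

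$$
1\le\kappa\big(1/\sigma_{r+1}(X)+\|F\|\big).
$$

For small $c$ we conclude that $\sigma_{r+1}(X)\le2\kappa$, which is trivially true also when $\operatorname{rank}X\le r$. Lemma 3 now gives $\sigma_r(X)\ge\theta\sigma_*/2$. It also shows that $\operatorname{dist}(U_r,U_0)$ and $\operatorname{dist}(V_r,V_0)$ are $O(c)$, with constants depending on $r$, $\theta$ and $\rho$.

By (9), the orthogonal complement of the range of $V_r$ is invariant under $K$. Suppose that it contains a unit eigenvector $v$ with eigenvalue $\lambda\ge3/4$. Since $P=PV_0V_0^T$,

$$
\|(\lambda I-T)v\|=\|Pv+Fv\|\le\|P\|\operatorname{dist}(V_r,V_0)+\|F\|=O(c).
$$

This contradicts (17) for small $c$. All eigenvalues on the complement are therefore below $3/4$. By (9), $X$ has rank $r$ and $\|Z\|<1$. ∎

The next lemma provides the residual bound. It is the only place where the number of columns is used.

**Lemma 7.** *Put $\Lambda=120\,\omega^{-1}(55/\omega)^L$ in cases (a) and (b), and $\Lambda=40$ in case (c). If $c$ is small enough in terms of $r$ and $\Lambda$, then every second order critical point of $\mathcal D$ has $\sigma_k(BC^T)<\Lambda$.*

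*Proof.* Take $c\le1/\Lambda$, so that $\|N\|\le1/\Lambda$. Suppose that $X=BC^T$ has $\sigma_k(X)\ge\Lambda$. Its row space then has dimension $k$, and (10) holds on it with $s=\Lambda$.

**Claim.** Let $J$ consist of the first $q$ groups, $0\le q\le L$, and suppose that $\|G_J\|\le5$. Then there are a unit vector $v$ in the row space of $X$ and a vector $y$ supported on group $q+1$ (with $y=0$ if $q=L$) such that

$$
\|v_J\|\le\tfrac1{20},\qquad\|y\|\le\tfrac1{20},\qquad V_0^T(v-v_J+y)=0.
$$

*The claim implies the lemma.* We show by induction on $q$ that $\|G_J\|\le5$. There is nothing to prove for $q=0$. Assume the bound for some $q<L$, and let $g$ be the norm of the first $q+1$ groups of $G$. Choose a unit vector $d$, supported on those groups, with $\|Gd\|=g$.

Put $z=v-v_J+y$. This vector is supported on the groups after $q$, so $Ez$ vanishes on the first $t_{q+1}$ rows. Also $M_0z=0$. By (8), $Xz$ agrees with $(N-G)z$ on those rows, and they are the only rows that enter $W\odot(Xzd^T)$. Moreover, $z-v$ is supported on the first $q+1$ groups and has norm at most $0.1$. Hence

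$$
\|W\odot(Xzd^T)\|_F\le\|Nz\|+\|Gv\|+\|G(z-v)\|\le2.1/\Lambda+0.1g.
$$

Inequality (13) gives $0.9g\le2.2+6.3/\Lambda+0.3g$, and so $g\le5$. This completes the induction. For $q=L$ the claim then gives $1=\|v_J\|\le1/20$, a contradiction.

*Proof of the claim in cases (a) and (b).* Choose a unit vector $v$ in the row space with $V_0^Tv=0$. In case (b) require also that $V_0^Tv_J=0$. These are fewer than $k$ linear conditions.

Fix a group $a\le q$. The vector $V_0^Tv_{\ge a}=-V_0^Tv_{<a}$ lies in the span of the rows of $V_0$ in the groups $a,\dots,q$. In case (a) this span is all of $\mathbb R^r$, and in case (b) we use $V_0^Tv_{>q}=0$. So there is a vector $x$, supported on the groups $a,\dots,q$, with

$$
V_0^Tx=V_0^Tv_{\ge a},\qquad\|x\|\le\|v_{<a}\|/\omega.
$$

Let $K'=K-G^TN=P+G^TE$. The vector $v_{\ge a}-x$ is annihilated by $P$ and is supported on the groups from $a$ onwards. By (16), the rows of $K'$ in group $a$ annihilate it as well. Since $\|K'_{JJ}\|\le1+25+5\|N\|\le27$, we get

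$$
\|(K'v)_a\|=\|(K'(v_{<a}+x))_a\|\le54\|v_{<a}\|/\omega.
$$

On the other hand, (10) gives $\|(K'v-v)_J\|\le1/\Lambda+5\|N\|\le6/\Lambda$. Therefore

$$
\|v_{\le a}\|\le\frac6\Lambda+\frac{55}\omega\|v_{<a}\|,\qquad a=1,\dots,q.
$$

It follows that $\|v_J\|\le(6/\Lambda)(55/\omega)^L=\omega/20$. In case (b), or if $q=L$, take $y=0$. Otherwise group $q+1$ has rank $r$, and it supports a solution of $V_0^Ty=V_0^Tv_J$ with $\|y\|\le\|v_J\|/\omega\le1/20$.

*Proof of the claim in case (c).* Apply Lemma 5 with $\rho=5$, taking $c$ so small that $\|F\|\le1/3200$. The symmetric matrix $\tilde K=K_{JJ}-F=P_{JJ}+T$ has norm at most $27$, and $\|P_{JJ}\|\le5\|M_0\|$. Since $T$ is strictly triangular and $\operatorname{rank}P_{JJ}\le r$, for $s=\pm1/54$ we have

$$
\begin{aligned}
1=\det(I-sT)&=\det(I-s\tilde K)\det\big(I+s(I-s\tilde K)^{-1}P_{JJ}\big)\\
&\le\det(I-s\tilde K)\,(1+\|M_0\|)^r.
\end{aligned}
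$$

We multiply the two inequalities and use $\det(I-s^2\tilde K^2)\le\exp(-s^2\|\tilde K\|_F^2)$. This gives

$$
\|\tilde K\|_F^2\le2\cdot54^2\,r\log(1+\|M_0\|).
$$

At most $3200^2\|\tilde K\|_F^2$ eigenvalues of $\tilde K$ exceed $1/3200$. For a large enough absolute constant $\kappa_0$, this number is less than $k-r$. We can then choose a unit vector $v$ in the row space such that $v_J$ is orthogonal to the corresponding eigenvectors and $V_0^T(v-v_J)=0$. For this vector,

$$
\|Hv_J\|^2\le v_J^THv_J\le v_J^TKv_J\le\|v_J\|^2/1600.
$$

Together with (10), this gives

$$
\|v_J\|^2=\langle v,Hv_J\rangle+\langle v-Hv,v_J\rangle\le\big(\tfrac1{40}+\tfrac1{40}\big)\|v_J\|.
$$

The claim holds with $y=0$. ∎

*Proof of Theorem 2.* Choose $c$ so that Lemma 7 holds and Lemma 6 holds with $\rho=1+2\Lambda$. In case (c) we have $\rho=81$, so $c$ depends only on $r$ and $\theta$.

Every stationary point has $\|G\|\le1$, so it is regular by Lemma 6. At a second order critical point of $\mathcal D$, Lemmas 1 and 7 show that $BC^T$ is critical with $\|G\|\le\rho$. By Lemma 6 it is stationary. The theorem follows from the reduction at the end of Section A.1. ∎

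### A.4 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Put $\gamma_i=(\|B_i\|^2+\|C_i\|^2)/2$ and $w_i=1/(1+\gamma_i)$. The gradient vanishes when $GC_i=w_iB_i$ and $G^TB_i=w_iC_i$ for all $i$. Hence

$$
w_j\langle B_i,B_j\rangle=B_i^TGC_j=w_i\langle C_i,C_j\rangle.
$$

Taking $i=j$ shows that $\|B_i\|=\|C_i\|$. If $w_i\ne w_j$, exchanging $i$ and $j$ shows that both inner products vanish.

If $i\ne j$ and $w_i=w_j$, the two inner products have a common value $p$. Rotate columns $i$ and $j$ of both factors by an angle $\phi$. This preserves $BC^T$ and changes $\gamma_i$ and $\gamma_j$ to $\gamma_i\pm p\sin2\phi$. The second derivative of $\mathcal D/2$ at $\phi=0$ is $-8p^2w_i^2$, so $p=0$. The factors are therefore in SVD form, the $\gamma_i$ are the singular values, and the gradient equations say that $X$ is critical.

Since $f''\le0$, positive semidefiniteness of the Hessian implies

$$
2\langle G,\dot B\dot C^T\rangle\le\|W\odot(\dot BC^T+B\dot C^T)\|_F^2+\sum_iw_i\big(\|\dot B_i\|^2+\|\dot C_i\|^2\big) \tag{18}
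$$

for all $\dot B,\dot C$. Perturb only the column with the smallest $\gamma_i$, by a leading pair of singular vectors of $G$. Then (18) gives $2\|G\|\le4\sigma_k(X)+2$, which is (12).

For (13), let $u$ be a unit vector with $u^TGd=\|Gd\|$. For $s>0$ take

$$
\dot B=s\,uv^TV\Sigma^{-1/2},\qquad\dot C=s^{-1}dz^TV\Sigma^{1/2}.
$$

Then $\dot BC^T=s\,uv^T$, $B\dot C^T=s^{-1}Xzd^T$ and $\dot B\dot C^T=\langle v,z\rangle ud^T$. Since $w_i/\sigma_i\le1$ and $w_i\sigma_i\le1$, inequality (18) gives

$$
2\langle v,z\rangle\|Gd\|\le3s^2+s^{-2}\big(\|z\|^2+2\|W\odot(Xzd^T)\|_F^2\big).
$$

Minimizing over $s$ proves (13). ∎

*Proof of Lemma 2.* Weyl's inequality, applied to row submatrices of the orthogonal projections, gives $\sigma_r(U[\Omega_j])\ge\theta/2$ for all $j$ and $\sigma_r(V[\mathcal C])\ge\theta/2$. Build $\Pi'$ from $V$ in the way $\Pi$ was built from $V_0$. The product $\Delta\Pi'$ only involves the complete tracks of $\Delta$, so

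$$
\|\Delta\Pi'\|_F\le(2/\theta)\|W\odot\Delta\|_F.
$$

Since $V^T\Pi'=V^T$, every column of $\Delta-\Delta\Pi'$ lies in the range of $U$. Summing over the columns, we get

$$
\tfrac\theta2\|\Delta-\Delta\Pi'\|_F\le\|W\odot(\Delta-\Delta\Pi')\|_F\le(1+2/\theta)\|W\odot\Delta\|_F.
$$

The lemma follows from the triangle inequality and $\theta\le1$. ∎

*Proof of Lemma 3.* On the complete tracks, (8) reads $U_0\Sigma_0V_0[\mathcal C]^T=(X+G-N)_{\mathcal C}$. The matrix $\Sigma_0V_0[\mathcal C]^T$ has $r$ rows and smallest singular value at least $\theta\sigma_*$. Hence $\sigma_r(X)\ge\theta\sigma_*-\beta$. Multiplying the identity by $I-U_rU_r^T$ gives $\theta\sigma_*\operatorname{dist}(U_r,U_0)\le\beta$.

For a tracking pattern the first $t_1$ rows are fully known, and the corresponding rows of $U_0$ have smallest singular value at least $\theta$. The same argument then applies to the transpose. ∎

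*Proof of Lemma 4.* Put $s=\theta\sigma_*/2\ge500\,\theta^{-4}$ and $\Phi(X)=U(I+\Sigma)^{-1}V^T$. Let $X$ and $X'$ be regular stationary points, and let $\Delta=X'-X$. Then

$$
\|W\odot\Delta\|_F^2=\langle G-G',\Delta\rangle=\langle\Phi(X)-\Phi(X'),\Delta\rangle+\langle Z,\Delta\rangle-\langle Z',\Delta\rangle.
$$

Write $X'=X'X'^+X'$, with $X'^+$ the pseudoinverse. Since $X^TZ=0$ and $ZX^T=0$,

$$
|\langle Z,\Delta\rangle|=|\langle Z,\Delta X'^+\Delta\rangle|\le\|\Delta\|_F^2/\sigma_r(X'). \tag{19}
$$

The same bound holds with $X$ and $X'$ exchanged.

On these two matrices, $\Phi$ applies to the singular values the function that equals $1/(1+x)$ for $x\ge s$, vanishes at $0$ and is linear on $[0,s]$. This function is $s^{-2}$-Lipschitz. A real Lipschitz function that vanishes at $0$, applied to the singular values, defines a map with the same Lipschitz constant in the Frobenius norm [19]. Hence $\|\Phi(X)-\Phi(X')\|_F\le\|\Delta\|_F/s^2$. With Lemma 2 we obtain

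$$
\frac{\theta^4}{144}\|\Delta\|_F^2\le\|W\odot\Delta\|_F^2\le\frac3s\|\Delta\|_F^2.
$$

Since $3/s<\theta^4/144$, this forces $\Delta=0$.

Finally, let $\Delta=X-M_0$. This matrix has rank at most $2r$, and $W\odot\Delta=N-\Phi(X)-Z$. Using Lemma 2, and (19) with $M_0$ in place of $X'$, we find

$$
\frac{\theta^4}{144}\|\Delta\|_F^2\le\Big(\sqrt{2r}\,\|N\|+\frac{\sqrt r}s\Big)\|\Delta\|_F+\frac{\|\Delta\|_F^2}{\sigma_*}.
$$

Since $\theta^4/144-1/\sigma_*\ge\theta^4/170$, this gives (6). ∎
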